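\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rad}{\mathrm{rad}}

\title{Algorithmic Hypothesis Classes and the Exponential Cost of Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sufficiently stable learning algorithm in a smooth Banach space returns, with
high probability, a hypothesis from a small ball that does not depend on the
sample. We determine the worst-case cost of this property when no geometry is
assumed. Every class of VC dimension $d$ has an accurate, argument-stable
learner whose output concentrates in the supremum norm once the sample size is
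$2^{O(d)}$. Our main result is that $2^{\Omega(d)}$ examples can be necessary
for all algorithms, proper or not. The lower bound even holds for a weaker
task: predicting better than chance on a test point that has the right
distribution but need not be independent of the training sample. The proof
extends partial classifiers along a finite, locally chordal graph, at a
logarithmic cost in VC dimension.
\end{abstract}

\section{Introduction}

Stability and hypothesis complexity are two classical explanations of
generalization. \citet{BE02} derived risk bounds from uniform stability, and
\citet{SSSS10} showed that a form of stability characterizes learnability in
general. \citet{LLNT17} connected the two explanations. They proved that if one
example has little effect on the output, measured in the norm of a smooth
Banach space, then the output is likely to lie in a small ball around its mean.
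They called this ball the \emph{algorithmic hypothesis class}, and asked which
other properties of an algorithm could make it small. Their argument needs
smoothness, which the natural norm of a general class of predictors, the
supremum norm, does not have. So it is unclear whether a class that is easy to
learn is also easy to learn with a concentrated output.

For classes of VC dimension $d$, the neighboring questions have been answered.
\citet{DF20} gave learners that are stable in the supremum norm and use a number
of examples nearly linear in $d$; \citet{HIY25} and \citet{Z26} showed that
polynomially many examples make the prediction at each \emph{fixed} point
replicable; and replicating the whole hypothesis exactly is impossible already
for thresholds \citep{ALMM19,BGH23}. When all points have to be controlled at
once, the usual tool is the dual VC dimension, which can be exponential in $d$.
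It appears in the compression scheme of \citet{MY16} and in the robust learner
of \citet{MHS19}. For robust learning it turned out to be unnecessary
\citep{M26,HS26}. \citet{CCHMY24} showed that it forces an exponential loss when
a class is embedded in an extremal class, but this restricts a method and not
all learners.

In this paper we show that, for concentration, the exponential cost is real.
The worst-case sample size needed for a small algorithmic hypothesis class is
$2^{\Theta(d)}$. The upper bound is a short combination of known ideas. The main
result is the lower bound. For every $n$ we construct a finite binary class of
VC dimension $O(\log n)$ on which no accurate algorithm with $n$ examples has
any nontrivial concentration. The algorithm may output arbitrary real-valued
functions and need not be stable.

The lower bound concerns typical test points. A concentrated learner remains
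accurate when the test point depends on the training sample, provided that both
have the right marginal distribution. We prove that this weaker guarantee
already requires $2^{\Omega(d)}$ examples. Thus, if independence of the test
point is dropped from the PAC model, every VC class stays learnable, but the
worst-case sample complexity goes from linear to exponential in $d$.

The proof couples the test point to the sample so that it looks exactly like a
fresh point with the opposite label. Test data built from the training sample
were used against specific algorithms by \citet{NK19}. Defeating all algorithms
in this way is not hard with \emph{partial} classifiers. The difficulty is to
make them total, since in general this cannot be done with bounded VC dimension
\citep{AHHM21}. We first unfold the construction using the finite acyclic groups
of \citet{O12}. We then prove an extension lemma for locally chordal graphs,
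which is the main new ingredient.

Section~\ref{sec:setup} defines the radius of an algorithm and its dependent
risk. Section~\ref{sec:main} proves the upper and lower bounds.
Section~\ref{sec:app} draws consequences for stability in Banach spaces and for
sample compression, and Section~\ref{sec:conc} lists open problems.

\section{Algorithmic Hypothesis Class and Dependent Risk}\label{sec:setup}

Let $\X$ be a countable set and let $H\subseteq\{-1,1\}^{\X}$. A distribution $P$
of an example $Z=(X,Y)$ is \emph{realizable} if some $h\in H$ satisfies
$h(X)=Y$ almost surely. An algorithm $\A$ maps a sample $S\sim P^n$ to an
arbitrary function $h_S:\X\to[-1,1]$. We use the loss
\[
\ell(h,(x,y))=\frac{1-yh(x)}{2}~,
\]
which is the error probability of a random prediction with mean $h(x)$. We write
$R(h)=\E\,\ell(h,Z)$ for the risk, $R_S(h)$ for the empirical risk, and
$R_n(\A,P)=\E R(h_S)$. The letter $c$ denotes absolute constants.

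Hypotheses are measured in the norm $\|h\|=\sup_x|h(x)|$. This is the smallest
norm in which all point evaluations have dual norm at most one, so a lower bound
for it applies to all such norms. Following \citet{LLNT17}, $\A$ is
\emph{$\alpha$-uniformly argument stable} if replacing one example changes $h_S$
by at most $\alpha$ in norm. We measure the size of the algorithmic hypothesis
class as follows.

\begin{defi}[Radius]
The radius of $\A$ under $P$ is
\[
\rad_n(\A,P)=\inf_{f:\X\to[-1,1]}\E\|h_S-f\|~.
\]
\end{defi}

The center $f$ may depend on $\A$, $P$ and $n$. By the triangle inequality,
$\E\|h_S-\E h_S\|\le 2\,\rad_n(\A,P)$. A small radius makes the independence of
the test point unnecessary, in the following sense.

\begin{defi}[Dependent Risk]
The dependent risk of $\A$ under $P$ is
\[
\overline R_n(\A,P)=\sup\E\,\ell(h_S,Z)~,
\]
where the supremum is over all joint laws of $(S,Z)$ with $S\sim P^n$ and
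$Z\sim P$.
\end{defi}

\begin{lemm}\label{lem:basic}
We have $R_n\le\overline R_n\le R_n+\rad_n$. Moreover, if a set $\mathcal B$ of
functions $\X\to[-1,1]$ contains $h_S$ with probability at least $1-\delta$, then
\[
\E\sup_{h\in\mathcal B}\ell(h,Z)\ge\overline R_n-\delta~.
\]
\end{lemm}

\begin{proof}
Under every joint law, $|\E\,Yh_S(X)-\E\,Yf(X)|\le\E\|h_S-f\|$. Neither
$\E\,Yf(X)$ nor the right-hand side depends on the joint law. Hence the expected
losses under any two joint laws differ by at most $\E\|h_S-f\|$, and the product
law has expected loss $R_n$. For the last claim, take expectations in
$\ell(h_S,Z)\le\sup_{h\in\mathcal B}\ell(h,Z)+\mathbf 1\{h_S\notin\mathcal B\}$.
\end{proof}

The \emph{dual VC dimension} $d^*$ of $H$ is the VC dimension of the family of
maps $h\mapsto h(x)$, $x\in\X$. We use two standard facts. The first can be found
in \citet[Chapter~13]{BLM13}, and the second is due to \citet{A83}.

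\begin{prop}\label{prop:vc}
If a class $\mathcal F$ of $\pm1$-valued functions has VC dimension at most $d$,
where $d\ge1$, and $\xi_1,\dots,\xi_m$ are i.i.d.\ with countable range, then
\[
\E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m f(\xi_i)-\E f(\xi_1)\Big|
\le c\sqrt{\frac dm}~.
\]
A class of VC dimension $d$ has dual VC dimension $d^*<2^{d+1}$.
\end{prop}

\section{The Sample Complexity of Concentration}\label{sec:main}

We begin with the upper bound. It applies uniform convergence in the dual class,
as in \citet{MY16}, to an average over subsamples.

\begin{thm}\label{thm:upper}
Let $H$ have VC dimension $d\ge1$ and let $1\le k\le n$. Let $h_S$ be the average
of a fixed empirical risk minimizer over all ordered $k$-tuples of examples with
distinct indices. This algorithm is $(2k/n)$-uniformly argument stable and, for
every $P$,
\[
R_n\le\inf_{h\in H}R(h)+c\sqrt{\frac dk}~,\qquad
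\rad_n\le\E\|h_S-\E h_S\|\le c\sqrt{\frac{(d^*+1)k}{n}}~.
\]
\end{thm}

\begin{proof}
Each index occurs in a fraction $k/n$ of the tuples, which gives stability. The
risk bound follows from Proposition~\ref{prop:vc}, because $R$ is affine. As in
\citet{H63}, $h_S$ is an average, over permutations of the sample, of means of
$\lfloor n/k\rfloor$ minimizers computed on disjoint blocks. For each permutation
these are i.i.d.\ elements of $H$ with mean $\E h_S$. The last bound follows from
the triangle inequality and Proposition~\ref{prop:vc} for the dual class.
\end{proof}

A large dual dimension is not an obstruction by itself. For finite $H$, average
the members of $H$ with weights proportional to $e^{-\beta R_S(h)}$. Replacing
$R_S$ by $R$ moves this average by at most $\beta\max_h|R_S(h)-R(h)|$, and gives a
center with excess risk at most $(\log|H|)/\beta$. So $O(\log^3|H|)$ examples
suffice for fixed accuracy and radius. In particular, the usual example with
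$d^*=2^d$, the class of $2^d$ coordinate functions on a cube, needs only $O(d^3)$
examples. Nevertheless, there is no general bound that is subexponential in $d$.

\begin{thm}\label{thm:lower}
For every $n\ge1$ and $\eta\in(0,1)$ there is a class $H\subseteq\{-1,1\}^{\X}$ on
a finite set $\X$, of VC dimension at most $c\log(2n/\eta)$, with the following
property. For every algorithm $\A$ there is a realizable $P$ such that
\begin{equation}\label{eq:main}
R_n(\A,P)+\overline R_n(\A,P)\ge1-\eta~.
\end{equation}
Consequently, $\overline R_n(\A,P)\ge(1-\eta)/2$ and
$\rad_n(\A,P)\ge1-2R_n(\A,P)-\eta$.
\end{thm}

We prove (\ref{eq:main}) on average over a fixed finite family of distributions,
with fixed joint laws. It therefore covers randomized algorithms as well, even if
the center of the ball may depend on the random seed.

Let $n(d,\epsilon,r)$ be the least $n$ for which every class of VC dimension at
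most $d$ has an algorithm with $R_n\le\epsilon$ and $\rad_n\le r$ under all
realizable distributions. Define $\overline n(d,\epsilon)$ in the same way, with
the requirement $\overline R_n\le\epsilon$.

\begin{cor}\label{cor:main}
Fix $\epsilon\in(0,1/2)$ and $r\in(0,1)$. As $d\to\infty$,
\[
\overline n(d,\epsilon)=2^{\Theta(d)}~,\qquad
n(d,\epsilon,r)=
\begin{cases}
2^{\Theta(d)}&\text{if }2\epsilon+r<1,\\
O(d)&\text{if }2\epsilon+r>1.
\end{cases}
\]
\end{cor}

\begin{proof}
The exponential upper bounds follow from Theorem~\ref{thm:upper},
Proposition~\ref{prop:vc} and Lemma~\ref{lem:basic}. The lower bounds follow from
Theorem~\ref{thm:lower} with a small fixed $\eta$, since an algorithm can ignore
extra examples. If $2\epsilon+r>1$, multiply an empirical risk minimizer by $r$.
Its radius is at most $r$ and its expected risk is at most
$(1-r)/2+c\sqrt{d/n}$.
\end{proof}

The proof of Theorem~\ref{thm:lower} uses finite groups in which short cycles of
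cosets are degenerate. The next result and its method of proof are due to
\citet{O12}. We include a proof of the form that we need. For a group $\Gamma$
with generators indexed by $T$, and $\alpha\subseteq T$, let $\Gamma_\alpha$ be
the subgroup generated by $\alpha$. A \emph{coset} will mean a left coset of some
$\Gamma_\alpha$.

\begin{prop}\label{prop:otto}
Let $N\ge3$, and let $\Gamma^0$ be a finite group generated by involutions indexed
by a finite set $T$. There is a finite group $\Gamma$, generated by involutions
indexed by $T$, with a homomorphism onto $\Gamma^0$ that matches the generators,
such that:
\begin{enumerate}
\item[(i)] $\Gamma_\alpha\cap\Gamma_\beta=\Gamma_{\alpha\cap\beta}$ for all
$\alpha,\beta\subseteq T$.
\item[(ii)] In any cyclic sequence of $k$ cosets, $3\le k\le N$, in which
consecutive cosets meet, some three consecutive cosets have a common element.
\end{enumerate}
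\end{prop}

\begin{proof}
A \emph{chain} is a sequence $(\alpha_i,s_i)_{i=1}^k$ with $k\le N$ and
$s_i\in\Gamma_{\alpha_i}$, such that
\[
I_i=\Gamma_{\alpha_{i-1}\cap\alpha_i}\qquad\text{and}\qquad
O_i=s_i\Gamma_{\alpha_i\cap\alpha_{i+1}}
\]
are disjoint for $1<i<k$. Its \emph{rank} is $\max_i|\alpha_i|$. Its
\emph{amalgam} is obtained from disjoint copies $W_i$ of $\Gamma_{\alpha_i}$ by
identifying $s_ig\in O_i$ with $g\in I_{i+1}$. Only consecutive copies meet. A
generator $e$ acts on the amalgam by right multiplication in each $W_i$ with
$e\in\alpha_i$, and fixes all other points. This is well defined and squares to
the identity. Say that $\Gamma$ has property $(P_j)$ if every word that is trivial
in $\Gamma$ acts trivially on the amalgam of every chain of rank at most $j$.

Property $(P_j)$ implies (i) for $|\alpha|,|\beta|\le j$. Indeed, an element $g$ of
both subgroups is represented by a word in $\alpha$ and by a word in $\beta$. In
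the amalgam of $((\alpha,1),(\beta,1))$, these words send the common point $1$ to
$g\in W_1$ and to $g\in W_2$. The two points must coincide, so
$g\in\Gamma_{\alpha\cap\beta}$.

The group $\Gamma^0$ has $(P_0)$. Suppose that $\Gamma$ has $(P_j)$. Let $\Gamma'$
be the finite group generated by the simultaneous action of $T$ on $\Gamma$ and on
the amalgams of all chains of $\Gamma$ of rank at most $j+1$. We claim that
$\Gamma'_\beta\to\Gamma_\beta$ is injective whenever $|\beta|\le j+1$. The two groups
then have the same chains of rank at most $j+1$, with the same amalgams, so
$\Gamma'$ has $(P_{j+1})$.

To prove the claim, take a word in $\beta$ that is trivial in $\Gamma$, and an
orbit of $\beta$ in one of these amalgams. If the orbit meets some $W_i$ with
$\beta\subseteq\alpha_i$, it is a coset of $\Gamma_\beta$ in $W_i$, and the word
fixes it pointwise. Otherwise, call the cosets of $\Gamma_{\beta\cap\alpha_i}$ in
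$W_i$ \emph{pieces}. Any two subsets of $\alpha_i$ are nested or both have size at
most $j$, so (i) holds for them. Hence a piece meets $O_i$ in at most one coset of
$\Gamma_{\beta\cap\alpha_i\cap\alpha_{i+1}}$, and similarly for $I_i$. Each piece
therefore meets at most one piece in each neighboring copy. It follows that the
orbit consists of one piece from each $W_i$ in an interval of indices. After left
translations of these pieces, it is the amalgam of a chain with sets
$\beta\cap\alpha_i$. That chain has rank at most $j$, so the word acts trivially by
$(P_j)$. This proves the claim.

We thus obtain a group with $(P_{|T|})$, and hence with (i). Suppose that
$\Lambda_1,\dots,\Lambda_k$ violate (ii), where $\Lambda_i$ is a coset of
$\Gamma_{\alpha_i}$. Choose $g_i\in\Lambda_{i-1}\cap\Lambda_i$ and set
$s_i=g_i^{-1}g_{i+1}$, with cyclic indices. Since
$g_iI_i\subseteq\Lambda_{i-1}\cap\Lambda_i$ and
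$g_iO_i\subseteq\Lambda_i\cap\Lambda_{i+1}$, this is a chain. Write each $s_i$ as a
word in $\alpha_i$. The word $s_1\cdots s_k$ is trivial in $\Gamma$, but it sends
$1\in W_1$ into $W_k$, which is disjoint from $W_1$. This is a contradiction.
\end{proof}

We also need two lemmas. The first unfolds a family of sets into a graph that is
locally tree-like, while preserving the distribution of specified overlaps. A
\emph{hole} is an induced cycle of length at least four, and a graph without holes
is \emph{chordal}.

\begin{lemm}\label{lem:cover}
Let $(\Omega_\sigma)_{\sigma\in\Sigma}$ be a finite family of subsets of a finite
set $\Omega$. Let $\mathcal C$ be a nonempty family of subsets of $\Omega$ that is
closed under taking subsets, and let $N\ge3$. There are a finite set $\Gamma$, a
map $g\mapsto\sigma(g)$ onto $\Sigma$ with fibers of equal size, a graph $G$ that is
a union of cliques $(Q_g)_{g\in\Gamma}$, and a map $\pi$ from its vertices to
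$\Omega$ that sends each $Q_g$ bijectively onto $\Omega_{\sigma(g)}$, such that:
\begin{enumerate}
\item[(a)] $G$ has no hole of length at most $N$, and each clique lies in some $Q_g$.
\item[(b)] If $g\ne g'$, then $\pi(Q_g\cap Q_{g'})\in\mathcal C$.
\item[(c)] Let $C\in\mathcal C$ and $C\subseteq\Omega_\sigma$, and let $g$ be uniform
on the fiber of $\sigma$. Then the law of $Q_g\cap\pi^{-1}(C)$ depends only on $C$.
\end{enumerate}
\end{lemm}

\begin{proof}
Take one generator for each pair $(C,\{\sigma,\sigma'\})$ with $C\in\mathcal C$,
$\sigma\ne\sigma'$ and $C\subseteq\Omega_\sigma\cap\Omega_{\sigma'}$. Let it act on
$\Sigma$ by exchanging $\sigma$ and $\sigma'$. The action is transitive because
$\emptyset\in\mathcal C$. Apply Proposition~\ref{prop:otto} to this permutation
group, and set $\sigma(g)=\sigma_0g$ for a fixed $\sigma_0$. For $p\in\Omega$, let
$\alpha(p)$ consist of the generators whose set $C$ contains $p$. Define
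\[
Q_g=\{(p,g\Gamma_{\alpha(p)}):p\in\Omega_{\sigma(g)}\}~,\qquad \pi(p,\Lambda)=p~.
\]
Generators in $\alpha(p)$ preserve the set $\{\sigma:p\in\Omega_\sigma\}$. Hence a
vertex $(p,\Lambda)$ of $G$ belongs to $Q_g$ exactly when $g\in\Lambda$, and distinct
vertices are adjacent exactly when their cosets meet.

Property (ii) now excludes holes of length at most $N$. It also shows that three
pairwise intersecting cosets have a common element. By (i), a nonempty
intersection of two cosets is a coset, so induction extends this to any number of
cosets. This proves (a). For (b), let $D=\pi(Q_g\cap Q_{g'})$ be nonempty. By (i),
the nontrivial element $g^{-1}g'$ lies in the subgroup generated by
$\bigcap_{p\in D}\alpha(p)$. So some generator has $C\supseteq D$. For (c), right
multiplication by the generator $(C,\{\sigma,\sigma'\})$ is a bijection between the
two fibers that leaves $Q_g\cap\pi^{-1}(C)$ unchanged.
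\end{proof}

The second lemma produces total classifiers. Consider a finite graph in which
each vertex $x$ has a \emph{level} $\lambda(x)\in\{0,\dots,M\}$, and adjacent
vertices have different levels. Vertices of level $0$ are called \emph{roots}. Each
vertex $v$ casts a \emph{vote} $\rho(v,x)\in\{-1,1\}$ on each neighbor $x$. A clique
is \emph{unanimous} if, on each of its members, all the other members cast the
same vote. A \emph{junction} is a clique $J$ for which there are two distinct
nonadjacent vertices outside $J$, each adjacent to all of $J$. Subsets of junctions
are junctions.

\begin{lemm}\label{lem:extend}
For all integers $a,q,M\ge2$ there is an $N$ with the following property. Suppose
that:
\begin{enumerate}
\item[(A1)] Every junction is unanimous and has at most $a$ vertices.
\item[(A2)] If $J$ is a junction with three vertices and $v\notin J$ is adjacent to
all of them, then on some $x\in J$ the vertex $v$ votes as the other two members of
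$J$ do.
\item[(A3)] For every clique $C$ there is a list of $q$ functions $C\to\{-1,1\}$ such
that each $\rho(v,\cdot)$, $v\in C$, agrees with one of them on $C\setminus\{v\}$.
\item[(A4)] There is no hole of length at most $N$.
\end{enumerate}
Then there are $\pm1$-valued functions $h_w$ on the whole vertex set, one for each
root $w$, such that $h_w(x)=\rho(w,x)$ for all neighbors $x$ of $w$, and the class
$\{h_w\}$ has VC dimension at most $c\log(aq)$.
\end{lemm}

The function $h_w$ will spread outward from $w$, each vertex copying the vote of
an earlier neighbor. Plain copying would let errors accumulate inside a junction.
We prevent this by letting five vertices that were themselves labeled wrongly
overrule the vote.

\begin{proof}
We use two elementary facts. Let $D$ be a nonempty connected set of vertices,
disjoint from a set $J$, such that every vertex of $J$ has a neighbor in $D$.
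\begin{enumerate}
\item[(F1)] If $J$ is a clique and there is no hole of length at most $|D|+2$, then
some vertex of $D$ is adjacent to all of $J$.
\item[(F2)] Let $D'$ be a second such set, disjoint from $D$ and with no edges to
$D$. If there is no hole of length at most $|D|+|D'|+2$, then $J$ is a junction.
\end{enumerate}
For (F1), take $D$ minimal and suppose that $|D|\ge2$. Let $p,p'$ be two leaves of a
spanning tree of $D$. By minimality, there are $e,e'\in J$ whose only neighbors in
$D$ are $p$ and $p'$, respectively. Together with a shortest path from $p$ to $p'$
in $D$, they form a hole. For (F2), if two vertices of $J$ were nonadjacent,
shortest paths between them through $D$ and through $D'$ would form a hole. So $J$
is a clique, and (F1) applies to both $D$ and $D'$.

\medskip\noindent\emph{Step 1: definition of $h=h_w$.}
Let $U$ be the set of vertices reachable from $w$ along paths of increasing level,
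including $w$. Put $t(w)=-1$. For $x\in U\setminus\{w\}$, let $t(x)$ be the least
level of a neighbor of $x$ in $U$, and let
\[
\Pi(x)=\{e\in U: e\text{ is adjacent to }x\text{ and }t(e)<t(x)\}~.
\]
Note that $t(x)<\lambda(x)$ throughout $U$. If $t(x)=0$, then $\Pi(x)=\{w\}$. We
claim that
\begin{equation}\label{eq:parents}
\text{if }C\subseteq U\text{ is a nonempty clique on which }t=s\ge1,\text{ then }
\bigcup_{x\in C}\Pi(x)\text{ is a junction.}
\end{equation}
Indeed, the set $U'=\{u\in U:\lambda(u)<s\}$ is disjoint from $C$ and has no edges
to $C$. Each vertex of the union lies outside $U'\cup C$ and has a neighbor in $C$.
It also has a neighbor that is joined to $w$ by a path of at most $M$ vertices in
$U'$. If $N\ge(a+2)(M+1)+2$, then (F2) shows that every subset of the union with at
most $a+1$ vertices is a junction. By (A1), the union has at most $a$ vertices, and
(\ref{eq:parents}) follows.

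In particular, $\Pi(x)$ is a clique with at most $a$ vertices. It contains all
neighbors of $x$ in $U$ of level $t(x)$, so there is exactly one such neighbor $v$.
We call it the \emph{gate} of $x$. An \emph{objector at $x$} is a vertex
$e\in\Pi(x)\setminus\{v\}$ with
\[
h(e)\ne\rho(v,e)\qquad\text{and}\qquad\rho(e,x)\ne\rho(v,x)~.
\]
Set $h=1$ at $w$ and outside $U$. On the rest of $U$, define by induction on $t(x)$
\[
h(x)=\begin{cases}
-\rho(v,x)&\text{if there are at least five objectors at }x,\\
\phantom{-}\rho(v,x)&\text{otherwise.}
\end{cases}
\]
A neighbor $x$ of $w$ has $\Pi(x)=\{w\}$, so $h(x)=\rho(w,x)$ as required.

\medskip\noindent\emph{Step 2: errors do not accumulate.}
Call a junction $C\subseteq U$ \emph{wrong} if $h(e)\ne\rho(e',e)$ for all distinct
$e,e'\in C$. We show that no wrong junction has ten vertices.

Suppose otherwise, and choose a wrong junction $C$ with ten vertices for which
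$s=\max_{x\in C}t(x)$ is smallest. Let
\[
C_s=\{x\in C:t(x)=s\}~,\qquad J=\bigcup_{x\in C_s}\Pi(x)~.
\]
The set $J$ is a junction or equals $\{w\}$, and $t<s$ on $J$. The vertices of $C_s$
have a common gate $v$, the only vertex of level $s$ in $J$. By unanimity and the
choice of $s$, at most nine vertices $e\in J\setminus\{v\}$ satisfy
$h(e)\ne\rho(v,e)$. All objectors at vertices of $C_s$ are among them.

Since $C$ is wrong, (A2) shows that each $e\in J$ satisfies $\rho(e,x)=h(x)$ for at
most two of its neighbors $x\in C_s$. For each $x\in C_s$, this equality holds for
$e=v$ or for at least five objectors. Hence
$|C_s|\le2+\lfloor 18/5\rfloor=5$. The set $C'=C\setminus C_s$ therefore has at least
five vertices.

Fix $x\in C_s$. Then $C'\subseteq\Pi(x)\subseteq J$, and $\rho(e,x)=-h(x)$ for all
$e\in C'$. Since $C'$ is wrong and $J$ is unanimous, we also have
$h(e)\ne\rho(e',e)$ for all $e\in C'$ and $e'\in J\setminus\{e\}$.

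If $h(x)=\rho(v,x)$, then $v\notin C'$ and every vertex of $C'$ is an objector at
$x$. This contradicts the definition of $h(x)$. If $h(x)=-\rho(v,x)$, there are five
objectors at $x$. They vote $h(x)$ on $x$, so they lie outside $C'$. Together with
five vertices of $C'$ they form a wrong junction inside $J$. This contradicts the
choice of $s$.

\medskip\noindent\emph{Step 3: reduction to a chordal graph.}
Let $k$ be the least positive integer with
\begin{equation}\label{eq:k}
2^{k/2}>(14qka)^{12}~.
\end{equation}
Then $k\le c\log(aq)$. Suppose that a set $X_0$ of $k$ vertices is shattered, and
choose $2^k$ roots that shatter it. For each of these roots $w$, let $V_w$ be the
smallest set that contains $w$ and $X_0\cap U$, and contains $\Pi(x)$ whenever it
contains $x\ne w$. Since $|\Pi(x)|\le a$ and $t$ decreases strictly, the size of
$V'=X_0\cup\bigcup_wV_w$ is bounded in terms of $k,a,M$. Choose $N$ above this bound
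as well. Then $V'$ induces a chordal graph, which inherits (A1)--(A4).

Passing to this subgraph does not change $h_w$ on $X_0$ for the chosen roots. To
see this, note that $U$ can only shrink and $t$ can only increase. Each vertex of
$V_w$ keeps its sequence of successive gates, so it stays in $U$ and keeps its
value of $t$. Thus $\Pi(x)$ neither gains nor loses a vertex when $x\in V_w$, and
induction on $t$ shows that $h_w$ is unchanged on $V_w$. Points of $X_0\setminus U$
remain outside $U$. We may therefore assume that the graph is chordal.

\medskip\noindent\emph{Step 4: counting patterns.}
In a chordal graph with nonnegative vertex weights, there is a clique whose removal
leaves no component with more than half of the total weight \citep{GRE84}.
Enlarging it, we obtain a maximal clique $C$ such that each component $D$ of its
complement contains at most $k/2$ points of $X_0$.

Let $\partial D$ be the set of vertices of $C$ with a neighbor in $D$. By (F1), some
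$p\in D$ is adjacent to all of $\partial D$. By maximality, some vertex of $C$ is not
adjacent to $p$. So $\partial D$ is a junction. It follows that
\[
A=(X_0\cap C)\ \cup\bigcup_{D:\,D\cap X_0\ne\emptyset}\partial D
\]
has at most $ka$ vertices.

Fix a root $w$. If $w\in C$, put $D_w=\emptyset$ and $J_w=\{w\}$. Otherwise let $D_w$
be the component containing $w$ and put $J_w=U\cap\partial D_w$. If $J_w$ is empty,
then $U\subseteq D_w$ and $h=1$ outside $D_w$. If it is not, let $v$ be its vertex of
least level, and put
\[
F^+=\{e\in J_w\setminus\{v\}:h(e)\ne\rho(v,e)\}~,\qquad
F=\{e\in F^+:t(e)<\lambda(v)\}~.
\]
Call $v$ and the vertices of $F^+$ \emph{marked}. By Step~2, at most ten vertices
are marked. The \emph{record} of $w$ consists of the sets $X_0\cap D_w$ and
$U\cap A$, together with the following data for each marked vertex:
\begin{itemize}
\item whether it is $v$, belongs to $F$, or belongs to $F^+\setminus F$;
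\item its value under $h$, and a function from (A3) that gives its votes on $C$;
\item its identity, if it belongs to $A$.
\end{itemize}
There are at most $k+1$ possibilities for $X_0\cap D_w$. Since $C$ is a clique,
$U\cap A$ consists of all vertices of $A$ above some level, which leaves at most
$ka+1$ possibilities. The number of records is thus at most
\[
(k+1)(ka+1)\bigl(6q(ka+1)+1\bigr)^{10}\le(14qka)^{12}~.
\]

We show that the record determines $h$ on $X_0\setminus D_w$. This is clear if
$J_w$ is empty. Otherwise, every increasing path from $w$ to a vertex outside $D_w$
passes through $J_w$. So $v$ is the unique vertex of least level in
$U\setminus D_w$. A vertex $x\in U\setminus(D_w\cup J_w)$ has no neighbor in $D_w$.
Hence
\begin{equation}\label{eq:beyond}
t(x)\ge\lambda(v),\quad\text{with equality exactly when }x\text{ is adjacent to }v.
\end{equation}
In the case of equality, $v$ is the gate of $x$ and $\Pi(x)\subseteq J_w$. The
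objectors at $x$ are then exactly the neighbors $e\in F$ of $x$ with
$\rho(e,x)\ne\rho(v,x)$.

First consider an unmarked $x\in U\cap A$. We claim that $h(x)=-\rho(v,x)$ exactly
when at least five vertices of $F$ vote against $v$ on $x$. For $x\notin J_w$, this
was just shown. For $x\in J_w$, unanimity implies that no vertex of $F$ does so, and
$h(x)=\rho(v,x)$ because $x\notin F^+$. Thus the record determines $h$ on $A$.

Next consider a component $D\ne D_w$ that meets $X_0$, so that
$\partial D\subseteq A$. The set $U\cap\partial D$ determines $U\cap D$, and hence
$t$ and the gates on $U\cap D$. Let $x\in U\cap D$. If $x$ is adjacent to $v$, then
$v$ and all objectors at $x$ are marked vertices of $A$, so the record determines
$h(x)$. If not, then $t(x)>\lambda(v)$ by (\ref{eq:beyond}). Since $t\le\lambda(v)$ on
$U\cap C$, the set $\Pi(x)$ consists of all neighbors of $x$ in $U\cap\partial D$ and
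of its neighbors in $U\cap D$ with smaller $t$. So $h(x)$ is determined, by
induction on $t(x)$.

Finally, $|X_0\cap D_w|\le k/2$. There are therefore at most $2^{k/2}(14qka)^{12}$
patterns on $X_0$. By (\ref{eq:k}) this is less than $2^k$, a contradiction.
\end{proof}

We can now construct the class.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=\lceil(n+1)^4/\eta\rceil$ and $M=K^{n+1}$, and write $[K]=\{1,\dots,K\}$. A
\emph{type} is a vector $u=(u_0,\dots,u_n)\in[K]^{n+1}$. Its \emph{head} is $u_0$ and
its \emph{tail} is the set $\{u_1,\dots,u_n\}$. Write $u\to u'$ if the head of $u$
belongs to the tail of $u'$. Each point will have a hidden type. It will vote
correctly on the label of another point unless their types are in this relation.

\medskip\noindent\emph{Step 1: hiding the types.}
We split each vote into two shares, as in additive secret sharing. A \emph{code} of
level $i\in[M]$ is a tuple $p=(i,(a_j(p),b_j(p))_{j\ne i})$ with
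$a_j(p),b_j(p)\in\{-1,1\}^2$. Let $\Omega$ be the set of codes. For codes $p,p'$ of
distinct levels $i,j$, define the two signs
\[
\bigl(\rho(p,p'),\phi(p,p')\bigr)=a_j(p)\,b_i(p')~,
\]
where the product is taken coordinatewise.

A \emph{configuration} $\sigma$ consists of a bijection $\tau$ from $[M]$ to the
types, labels $y\in\{-1,1\}^M$, and a code $p_i$ of each level $i$. We require, for
all $i\ne j$, that
\begin{equation}\label{eq:config}
\begin{aligned}
\rho(p_i,p_j)=-y_j\ &\Longleftrightarrow\ \tau(i)\to\tau(j)~,\\
\phi(p_i,p_j)=1\ &\Longleftrightarrow\ \tau(i)\text{ and }\tau(j)\text{ have disjoint tails.}
\end{aligned}
\end{equation}
Let $\Sigma$ be the set of configurations and $\Omega_\sigma=\{p_1,\dots,p_M\}$.
Different ordered pairs $(i,j)$ constrain different entries of the codes. Hence, for
a uniform $\sigma$, the pair $(\tau,y)$ is uniform. Moreover, given $(\tau,y)$, the
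codes at any set of levels are uniform among those with the values of $\rho$ and
$\phi$ prescribed \emph{within that set}.

Let $\mathcal C$ consist of all sets of at most $n+1$ codes that have distinct
levels, are unanimous under $\rho$, and have $\phi=1$ on all pairs.

\medskip\noindent\emph{Step 2: the class.}
Take $N\ge3$ from Lemma~\ref{lem:extend} with $a=n+1$ and $q=K+1$, and apply
Lemma~\ref{lem:cover}. Vertices of $G$ inherit levels and votes from their codes
through $\pi$. Within $Q_g$, each vertex $x$ also has a type and a label $y_g(x)$,
given by $\sigma(g)$. For each $g$, add a root $w_g$ adjacent exactly to $Q_g$, with
$\rho(w_g,x)=y_g(x)$ and $\rho(x,w_g)=1$. We check the hypotheses of
Lemma~\ref{lem:extend}.

The neighborhood of a root is a clique, so no hole contains a root and (A4) holds.
Every clique lies in some $Q_g\cup\{w_g\}$. There, the votes of a vertex other than
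the root are determined by its head, which gives (A3). The two vertices that witness
a junction extend it to cliques lying in two different sets $Q_g\cup\{w_g\}$. By
Lemma~\ref{lem:cover}(b), the junction then projects bijectively onto a member of
$\mathcal C$, which gives (A1).

For (A2), place $J\cup\{v\}$ inside some $Q_g\cup\{w_g\}$. The three vertices of $J$
have disjoint tails there. So any vertex $e$ satisfies $e\to x$ for at most one
$x\in J$, where by convention the root satisfies no such relation. If $v$ disagrees
on $x\in J$ with the other two members of $J$, then either $v\to x$, or $e\to x$ for
both of those members $e$. Each alternative holds for at most one $x$. This proves
(A2).

Let $\X$ be the vertex set and let $H=\{h_{w_g}:g\in\Gamma\}$. Its VC dimension is at
most $c\log(2n/\eta)$. Let $P_g$ be uniform on $\{(x,y_g(x)):x\in Q_g\}$. It is
realized by $h_{w_g}$.

\medskip\noindent\emph{Step 3: two couplings.}
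Draw $g$ uniformly, so that $\sigma(g)$ is uniform. Independently, draw i.i.d.\
uniform types $u^1,\dots,u^n$. Choose a further type in one of two ways.
\begin{enumerate}
\item[(I)] Let $u^{n+1}$ be uniform and independent of everything else.
\item[(II)] Let $u^{n+1}=(\kappa,u^1_0,\dots,u^n_0)$, with $\kappa$ independent and
uniform on $[K]$.
\end{enumerate}
Let $X_j$ be the vertex of $Q_g$ of type $u^j$, and let $Y_j=y_g(X_j)$. Put
$S=((X_j,Y_j))_{j\le n}$ and $Z=(X_{n+1},Y_{n+1})$. In both experiments $u^{n+1}$ is
uniform. So, given $g$, we have $S\sim P_g^n$ and $Z\sim P_g$, and in (I) they are
independent.

Define $\widetilde Y=Y_{n+1}$ in (I) and $\widetilde Y=-Y_{n+1}$ in (II). Call an
outcome \emph{generic} if all the independently drawn coordinates of the types are
distinct. There are at most $(n+1)^2$ such coordinates, so in each experiment this
fails with probability at most $(n+1)^4/K\le\eta$.

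Condition on any generic values of the types. In both experiments the levels of
$X_1,\dots,X_{n+1}$ are distinct and uniformly distributed, and
$(Y_1,\dots,Y_n,\widetilde Y)$ is uniform and independent of them. All tails are
disjoint. In (I) there are no relations $u^i\to u^j$. In (II) the only relations are
$u^i\to u^{n+1}$ for all $i\le n$. By (\ref{eq:config}), in \emph{both} experiments
$\phi=1$ on all pairs and
\[
\rho(X_i,X_j)=Y_j\quad(j\le n,\ i\ne j)~,\qquad
\rho(X_i,X_{n+1})=\widetilde Y\quad(i\le n)~.
\]
By Step~1, given the levels and $(Y_1,\dots,Y_n,\widetilde Y)$, the codes $\pi(X_j)$
have the same law in the two experiments. These codes form a member of $\mathcal C$.
By Lemma~\ref{lem:cover}(c), the law of $(X_1,\dots,X_{n+1})$ given $\sigma(g)$
depends only on them. Thus $(S,X_{n+1},\widetilde Y)$ has the same conditional law in
(I) and (II), and its unconditional laws are within $\eta$ in total variation.

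Since $\ell(h,(x,-y))=1-\ell(h,(x,y))$ and $0\le\ell\le1$, every algorithm satisfies
\[
\E_{\mathrm{II}}\,\ell(h_S,Z)
=1-\E_{\mathrm{II}}\,\ell\bigl(h_S,(X_{n+1},\widetilde Y)\bigr)
\ge1-\E_{\mathrm{I}}\,\ell(h_S,Z)-\eta~.
\]
So the average over $g$ of $R_n(\A,P_g)+\overline R_n(\A,P_g)$ is at least $1-\eta$,
which proves (\ref{eq:main}). The two consequences follow from
Lemma~\ref{lem:basic}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Argument Stability in Banach Spaces}

Let $H$ be the class of Theorem~\ref{thm:lower}, and consider any algorithm with
$R_n\le\epsilon$ under all realizable distributions. By Lemma~\ref{lem:basic}, there
is a realizable $P$ under which every set $\mathcal B$ containing $h_S$ with
probability at least $1-\delta$ satisfies
\[
\E\sup_{h\in\mathcal B}\ell(h,Z)\ge1-\epsilon-\delta-\eta~.
\]
So when these parameters are small, nearly every test point is misclassified by some
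member of $\mathcal B$, whatever the shape of $\mathcal B$. Yet for fixed $\epsilon$
and $\eta$, Theorem~\ref{thm:upper} gives such an algorithm with argument stability
$O(\log n/n)$. No change of norm or of features can give it a small algorithmic
hypothesis class.

To make this quantitative, recall that a Banach space is $(2,D)$-smooth if
$\|f+g\|^2+\|f-g\|^2\le2\|f\|^2+2D^2\|g\|^2$ for all $f,g$.

\begin{cor}\label{cor:smooth}
Let $H$ be as in Theorem~\ref{thm:lower}. Let $\mathfrak B$ be a separable
$(2,D)$-smooth Banach space, and let $\Phi:\X\to\mathfrak B^*$ satisfy
$\|\Phi(x)\|_*\le B$. Suppose that $S\mapsto w_S\in\mathfrak B$ is $\alpha$-uniformly
argument stable in the norm of $\mathfrak B$. Suppose also that the predictor
$\langle w_S,\Phi(\cdot)\rangle$, clipped to $[-1,1]$, has $R_n\le\epsilon$ under all
realizable distributions. Then
\[
DB\alpha\ge\frac{1-2\epsilon-\eta}{\sqrt{2\pi n}}~.
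\]
\end{cor}

\begin{proof}
Lemma~1 of \citet{LLNT17} states that $\|w_S-\E w_S\|$ exceeds $s$ with probability
at most $2\exp(-s^2/(2nD^2\alpha^2))$. Integrating gives
$\E\|w_S-\E w_S\|\le D\alpha\sqrt{2\pi n}$. Clipping is $1$-Lipschitz, so
$\rad_n\le DB\alpha\sqrt{2\pi n}$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Sample Compression}

A sample compression scheme of size $n$ recovers all labels of a realizable sample
from $n$ of its examples \citep{LW86}. A concentrated learner is the reconstruction
map of such a scheme, if the examples are kept as an ordered list.

\begin{prop}\label{prop:compress}
Suppose that a deterministic algorithm has $R_n\le\epsilon$ and $\rad_n\le r$ under
all realizable distributions, where $\epsilon+r<1/2$. Then for every nonempty finite
realizable set $L$ of examples there is an $S\in L^n$ such that $yh_S(x)>0$ for all
$(x,y)\in L$.
\end{prop}

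\begin{proof}
For a distribution $P$ on $L$, let $f_P=\E h_S$. This is continuous in $P$. Apply
Kakutani's fixed point theorem to the map that sends $P$ to the set of distributions
supported on the minimizers of $yf_P(x)$ over $L$. At a fixed point,
\[
\min_{(x,y)\in L}yf_P(x)=\E\,Yf_P(X)\ge1-2\epsilon~.
\]
Since $\E\|h_S-f_P\|\le2r<1-2\epsilon$, some $S\in L^n$ has the required property.
\end{proof}

With Theorem~\ref{thm:upper}, this recovers the fact, due to \citet{MY16}, that
$O(d(d^*+1))$ examples suffice for compression. A polynomial bound for concentration
would have given polynomial compression for every VC class, and
Corollary~\ref{cor:main} rules out that route. It does not give a lower bound for
compression itself.

\section{Conclusion}\label{sec:conc}

Every VC class can be learned by a stable algorithm whose algorithmic hypothesis
class is a small ball. In the worst case this takes $2^{\Theta(d)}$ examples, although
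accuracy, uniform convergence and argument stability each take polynomially many.
The same exponential cost is needed to predict at a test point that depends on the
training sample.

Two questions remain. We did not optimize the constant in the exponent, and it would
be interesting to know whether the lower bound can be raised to $2^{(1-o(1))d}$. The
domain of our class is also extremely large. By Sauer's lemma and the remark after
Theorem~\ref{thm:upper}, any class with an exponential lower bound needs a domain of
at least doubly exponential size in $d$. We do not know whether that size suffices.

\end{document}
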